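\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Identifying sparse mixtures of Plackett--Luce models\\ from rankings and from choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when an arbitrary mixture of $k$ Plackett--Luce (multinomial logit) models on $n$ items is determined by the data it generates. For ranking data, we prove that every such mixture is identifiable once $n\ge 2k$. This is optimal, and it confirms a 2016 conjecture of Zhao, Piech and Xia. For choice data, in which only the winner of each offered slate is seen, the answer depends on $k$ in a different way. For $n\ge 5k^2$, all mixtures of $k$ models are identifiable if and only if $k\le 5$. Identifiability of all mixtures was previously known, for either kind of data, only for $k\le 2$. For fixed $k$ and bounded scores, our positive results yield polynomial-time learning algorithms that need no separation between the components.
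\end{abstract}

\section{Introduction}

Suppose that the customers of a shop come in $k$ types. Each type assigns a positive score to each of $n$ items, and a customer who is offered some of the items picks one with probability proportional to its score. An observer sees what the customers do, but does not see their types. Can the observer work out the scores and the frequency of every type?

This is the mixed multinomial logit model, a standard model of discrete choice \cite{Luc59,MT00}. When customers rank the items by choosing repeatedly, it is called a mixture of Plackett--Luce models \cite{Pla75}. The first question to ask about it is whether two different populations can generate exactly the same data. If they can, no estimator recovers the types, however many samples it receives.

We answer this question by following the approach that De, O'Donnell and Servedio \cite{DOS18} took to a different problem, the recovery of $k$ permutations corrupted by a known noise distribution. Their idea has two parts. A signed function with small support must have a nonzero marginal on very few coordinates, and so the noise only has to be undone on such marginals.

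\subsection{The two kinds of data that we consider}

A \emph{component} on $[n]=\{1,\dots,n\}$ is a vector $\theta\in\R_{>0}^n$, where proportional vectors are identified. We write $\theta(S)=\sum_{i\in S}\theta_i$. A \emph{$k$-mixture} is a probability distribution $f$ supported on at most $k$ components. Each observation is made by drawing a fresh $\theta\sim f$ and reporting one of the following.

\medskip
(A.) {\bf Rankings.} The items are drawn without replacement, with probabilities proportional to their scores. The first $\ell$ items form the \emph{top-$\ell$ list}, which has distribution
\[
P^{\ell}_\theta(i_1,\dots,i_\ell)=\prod_{j=1}^{\ell}\frac{\theta_{i_j}}{\theta([n]\setminus\{i_1,\dots,i_{j-1}\})}.
\]
Equivalently, the items are sorted by independent exponential random variables with rates $\theta_i$. This description shows that the ranking induced on $S\subseteq[n]$ follows the same model with scores $\theta|_S$.

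\medskip
(B.) {\bf Choices.} The observer names a \emph{slate} $S\subseteq[n]$ and sees a single winner, which is $i\in S$ with probability $\theta_i/\theta(S)$.

\medskip
We say that a $k$-mixture $f$ is \emph{identifiable} from some kind of data if no other $k$-mixture gives that data the same distribution. No restriction is placed on the competing $k$-mixture. All logarithms are to base $2$.

\subsection{Our results}

Zhao, Piech and Xia \cite{ZPX16} showed that identifiability from rankings fails when $2\le n\le 2k-1$, and conjectured that it always holds when $n\ge 2k$. Our first theorem proves this, using only a short piece of each ranking.

\begin{theorem}[Rankings]\label{thm:rank}
Let $n\ge 2k$. Every $k$-mixture on $[n]$ is identifiable from its top-$(2k-1)$ lists. It is also identifiable from the rankings that it induces on sets of $2k$ items.
\end{theorem}

The bound on $n$, the length of the lists and the size of the sets are all optimal (Section~\ref{sec:lb}). One might expect the same theorem for choices, at least when there are many items. This turns out to be correct for up to five components and false for six.

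\begin{theorem}[Choices]\label{thm:choice}
\leavevmode
\begin{enumerate}
\item If $k\le 5$ and $n\ge 5k^2$, every $k$-mixture on $[n]$ is identifiable from choices on slates of size at most $2k$.
\item For every $n\ge 3$, there are a mixture of six components and a mixture of four components that have the same choice probabilities on every slate $S\subseteq [n]$.
\end{enumerate}
\end{theorem}

In the example of part~2, the components differ on only two items. The next theorem shows that for every $k$, ambiguity requires two components that agree almost everywhere. Its hypothesis can be checked directly on a fitted model.

\begin{theorem}[Choices, any number of components]\label{thm:sep}
Let $n\ge5k^2$, and let $f$ be a $k$-mixture in which no two components are proportional on a set of $\max\{2k,\,n-5k^2\}$ items. Then $f$ is identifiable from choices on slates of size at most $2k$.
\end{theorem}

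Finally, we turn identifiability into learning. Scale every component so that $\theta_1=1$. Call $f$ \emph{$B$-bounded} if all its components then lie in $[1/B,B]^n$, and \emph{$\eps$-heavy} if each of them has probability at least $\eps$. Let $W(f,f')$ be the minimum of $\mathbf{E}\|\theta-\theta'\|_\infty$ over all couplings of $\theta\sim f$ and $\theta'\sim f'$.

\begin{theorem}[Learning]\label{thm:learn}
Fix $k$ and $B>1$, and let $f$ be an unknown $B$-bounded, $\eps$-heavy $k$-mixture on $n\ge 2k$ items. Given $\eps$ and sampled rankings, an algorithm running in time $\mathrm{poly}(n/\eps)$ outputs, with probability at least $2/3$, a $k$-mixture $f'$ with $W(f,f')\le\eps$. If $k\le5$ and $n\ge5k^2$, sampled choices on slates of size at most $2k$ may be used in place of rankings.
\end{theorem}

\subsection{Relation to prior work}

\noindent{\bf Rankings.} The closest work is \cite{ZPX16}. Besides the lower bound and the conjecture, it proves the case $k=2$, and it proves identifiability for almost all parameters when $k\le\lfloor (n-2)/2\rfloor!$. Zhao and Xia \cite{ZX19} extended the lower bound to partial rankings, and proved that two components are identifiable from top-$3$ lists. Further results for almost all parameters appear in \cite{ZZLL22}. Such results leave an exceptional set, whereas Theorem~\ref{thm:rank} has none. We need this in order to get a uniform sample bound in Theorem~\ref{thm:learn}. Earlier algorithms for general $k$, such as that of Oh and Shah \cite{OS14}, impose nondegeneracy conditions on the components. For mixtures of Mallows models, a polynomial-time algorithm for every fixed $k$ is due to Liu and Moitra \cite{LM18}.

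\medskip
\noindent{\bf Choices.} Chierichetti, Kumar and Tomkins \cite{CKT18} recovered uniform mixtures of two components from slates of size at most three, and left larger mixtures open. Tang \cite{Tan20} treated two components with arbitrary weights, outside an algebraic set of parameters. Zhao and Xia \cite{ZX19} proved that slates of size at most four identify two components, and that slates of size $2k$ are necessary for $k$ components. To our knowledge, the question of whether all $k$-mixtures are identifiable was open for every $k\ge3$, for both kinds of data.

\subsection{Our techniques}

The difference of two $k$-mixtures is a signed function $g$ with at most $2k$ atoms. By the halving argument of \cite{DOS18}, it has a nonzero marginal on at most $\log 2k$ items. In \cite{DOS18} the noise is a known convolution, and its action on small marginals is inverted by Fourier analysis. Here there is no convolution, and we have to find another way to reach these marginals.

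For rankings, we remove one item in two ways: by ignoring it, and by requiring it to come first. Both operations leave a signed combination of the same models on $n-1$ items, but with different coefficients. Combining the two eliminates any component we wish, at the price of one item.

For choices, we use the many items outside a small set $S$ to simulate one extra item whose score varies continuously. Continuous variation is the usual source of identification for logit models with covariates \cite{FKRB12}. Here we obtain it from a finite universe by packing disjoint bases in a matroid. The poles of the resulting rational functions reveal the distribution of $\theta(S)$, and the mean of each $\theta_i$ given $\theta(S)$. What remains is a question of discrete tomography in dimension at most $\log 2k$: how few atoms can a signed function have if these projections vanish? (See \cite{MPS08} for related questions.) The threshold between five and six comes from the planar case. As in the lower bound of \cite{DOS18}, we get indistinguishable mixtures by splitting an invisible signed function into its positive and negative parts.

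\subsection{Discussion and future work}

We do not claim that $5k^2$ is the best bound on $n$ for choice data; the known necessary condition is $n\ge2k$. Also, the degree of the polynomial in Theorem~\ref{thm:learn} comes from the {\L}ojasiewicz inequality and is not explicit. It would be interesting to find the correct dependence on $k$.

\section{Marginals of sparse functions}

A \emph{signed mixture} is a formal sum $g=\sum_{s=1}^N c_s\delta_{\theta^s}$, where the $\theta^s$ are pairwise non-proportional and the $c_s$ are nonzero reals. We call $\theta^s$ a positive or negative \emph{atom} according to the sign of $c_s$. If $f\neq f'$ are $k$-mixtures, then $g=f-f'$ has total mass zero, at most $k$ positive atoms and at most $k$ negative atoms. Its positive atoms are components of $f$.

Once a scaling of each atom is fixed, $g$ is a finitely supported function on $\R^n$. Its \emph{marginal} on $S\subseteq[n]$ is
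\[
g_S(y)=\sum_{x:\,x|_S=y}g(x).
\]
We use the following qualitative form of the structural result in \cite[Section~2]{DOS18}. The proof there is credited to Saks, and the result builds on work of Wigderson and Yehudayoff \cite{WY12}.

\begin{claim}[Sparse functions have a small nonzero marginal]\label{clm:halve}
If $g:\R^n\to\R$ has support of size $N\ge1$, then $g_S\ne0$ for some $S$ with $|S|\le\log N$.
\end{claim}

\begin{proof}
Begin with the whole support. While at least two points remain, pick a coordinate on which they do not all agree, and keep only the points with the least frequent value occurring there. Each step keeps at least one point and at most half of them. After at most $\log N$ steps one point $x$ remains. If $S$ is the set of coordinates picked, then $g_S(x|_S)=g(x)\neq0$.
\end{proof}

\section{Identifiability from rankings}

The main result of this section is a linear independence statement.

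\begin{lemma}\label{lem:indep}
Let $0\le\ell\le n-1$, and let $\theta^1,\dots,\theta^N$ be pairwise non-proportional vectors in $\R^n_{>0}$ with $N\le \ell+1$. Then $P^\ell_{\theta^1},\dots,P^\ell_{\theta^N}$ are linearly independent.
\end{lemma}

\begin{proof}
Scale the vectors so that $\theta^s([n])=1$. We induct on $\ell$. The case $\ell=0$ is trivial, and the case $\ell=1$ holds because $P^1_\theta=\theta$. Let $\ell\ge2$, so that $n\ge3$, and suppose that $\sum_s c_sP^\ell_{\theta^s}=0$ is a nontrivial relation. After discarding terms, every $c_s$ is nonzero, and $N\ge 2$.

Fix an item $i$, and let $\theta_{-i}$ denote the restriction of $\theta$ to $[n]\setminus\{i\}$. A top-$\ell$ list determines the top-$(\ell-1)$ list of the ranking induced on $[n]\setminus\{i\}$. Also, $P_\theta^\ell(i,i_2,\dots,i_\ell)=\theta_i\,P^{\ell-1}_{\theta_{-i}}(i_2,\dots,i_\ell)$. These two observations give
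\begin{equation}\label{eq:two}
\sum_s c_s\,P^{\ell-1}_{\theta^s_{-i}}=0
\qquad\text{and}\qquad
\sum_s c_s\theta^s_i\,P^{\ell-1}_{\theta^s_{-i}}=0 .
\end{equation}
Partition $[N]$ into \emph{$i$-classes}, putting $s$ and $t$ together when $\theta^s_{-i}$ and $\theta^t_{-i}$ are proportional. Call $i$ \emph{active} if the numbers $\theta^1_i,\dots,\theta^N_i$ are not all equal. Since $N\ge2$, some item is active.

Let $i$ be active, and let $\lambda$ be one of the values $\theta_i^s$. By \eqref{eq:two},
\[
\sum_s c_s(\theta^s_i-\lambda)\,P^{\ell-1}_{\theta^s_{-i}}=0 .
\]
At most $N-1\le\ell$ of these coefficients are nonzero. Collecting the terms in each $i$-class and applying the inductive hypothesis on $n-1$ items, we get $\sum_{s\in C}c_s(\theta_i^s-\lambda)=0$ for every $i$-class $C$. This holds for two different values of $\lambda$, so $\sum_{s\in C}c_s=0$. Hence, when $i$ is active, no $i$-class is a singleton.

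Now take distinct $s,t$ in one $i$-class. By our scaling,
\[
\theta^t_j=\frac{1-\theta_i^t}{1-\theta_i^s}\;\theta^s_j\qquad\text{for all }j\ne i .
\]
The factor is not $1$, since otherwise $\theta^s=\theta^t$. Therefore every item is active.

It follows that for every $i\in[n]$ there is an index $t(i)\neq1$ in the $i$-class of the index $1$. The indices $t(i)$ are distinct. Indeed, two vectors that are proportional on $[n]\setminus\{i\}$ and on $[n]\setminus\{j\}$, with $i\neq j$, are proportional on $[n]$, because these two sets overlap. Thus $N\ge n+1$, which contradicts $N\le\ell+1\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $f\ne f'$ be $k$-mixtures and let $g=f-f'$. Lemma~\ref{lem:indep} with $\ell=2k-1$ shows that their top-$(2k-1)$ distributions differ.

For the second statement, scale the atoms of $g$ so that $\theta_1=1$. By Claim~\ref{clm:halve}, $g_S\neq0$ for some $S$ with $|S|\le\log 2k\le 2k-1$. Choose a set $A\supseteq S\cup\{1\}$ of size $2k$. Then $g_A\ne0$, and its at most $2k$ atoms are pairwise non-proportional because $1\in A$. By Lemma~\ref{lem:indep} applied to the items of $A$, the two mixtures induce different distributions on rankings of $A$.
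\end{proof}

\section{What choices reveal about small marginals}

Call a signed mixture \emph{invisible on a slate $S$} if
\begin{equation}\label{eq:invis}
\sum_{s=1}^N c_s\,\frac{\theta^s_i}{\theta^s(S)}=0\qquad\text{for all } i\in S .
\end{equation}
The main result of this section converts invisibility into conditions on small marginals.

\begin{lemma}\label{lem:proj}
Let $n\ge5k^2$. Let $g$ be a signed mixture with $1\le N\le2k$ atoms that is invisible on all slates of size at most $2k$. Then there are a scaling of the atoms and a set $E\subseteq[n]$ with $|E|\ge\max\{2k,n-5k^2\}$ such that:
\begin{itemize}
\item[(a)] For every $S$ with $1\le|S|\le\log 2k$, every $i\in S$ and every $\sigma>0$,
\[
\sum_{s:\ \theta^s(S)=\sigma}c_s\theta^s_i=0\qquad\text{and}\qquad\sum_{s:\ \theta^s(S)=\sigma}c_s=0 .
\]
\item[(b)] Two atoms that agree in some coordinate agree in every coordinate in $E$.
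\end{itemize}
\end{lemma}

\subsection{Setup}

Start with any scaling of the atoms. Associate with each item the vector $v_i=(\theta_i^1,\dots,\theta_i^N)\in\R^N_{>0}$, and put $v_S=\sum_{i\in S}v_i$. Define a polynomial on $\R^N$, of degree at most $2k-1$, by
\[
G_i(z)=\sum_{s=1}^N c_s\theta_i^s\prod_{t\ne s}z_t .
\]
Clearing denominators, \eqref{eq:invis} says that $G_i(v_S)=0$ for all $i\in S$.

\begin{claim}\label{clm:all}
$G_i(v_S)=0$ for every slate $S$, of any size, and every $i\in S$.
\end{claim}

\begin{proof}
For $T\subseteq[n]\setminus\{i\}$, the quantity $G_i(v_i+v_T)$ is a multilinear polynomial of degree at most $2k-1$ in the indicator vector of $T$. It vanishes whenever $|T|\le2k-1$. By M\"obius inversion, all of its coefficients vanish.
\end{proof}

Let $\rk(E)$ be the dimension of the span of $\{v_j:j\in E\}$. We need Edmonds' base packing theorem.

\begin{fact}[\cite{Edm65}]\label{fact:edm}
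A matroid with ground set $E$ and rank function $\rk$ has $L$ pairwise disjoint bases if and only if $|E\setminus F|\ge L\,(\rk(E)-\rk(F))$ for every $F\subseteq E$.
\end{fact}

Set $L=2k-1+\lfloor\log 2k\rfloor=2k+\lfloor\log k\rfloor$. Since $2\lfloor\log k\rfloor\le k$, we have $2kL\le5k^2$.

\begin{claim}\label{clm:pack}
There is a set $E$ with $|E|\ge\max\{2k,n-5k^2\}$ that has $L$ pairwise disjoint subsets, each indexing a basis of $U=\mathrm{span}\{v_j:j\in E\}$.
\end{claim}

\begin{proof}
Choose a nonempty $E$ that maximizes $|E|-L\,\rk(E)$. Comparing with $[n]$, the maximum is at least $n-2kL\ge n-5k^2\ge0$. Hence $|E|-L\,\rk(E)\ge|F|-L\,\rk(F)$ for all $F\subseteq E$, including $F=\emptyset$, and Fact~\ref{fact:edm} applies. The same lower bound on the maximum gives $|E|\ge n-5k^2$ and $|E|\ge L\,\rk(E)\ge 2k$.
\end{proof}

\begin{claim}\label{clm:cont}
If $i\in S$ and $|S|\le\log 2k$, then $G_i(v_S+u)=0$ for every $u\in U$.
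\end{claim}

\begin{proof}
At least $2k-1$ of the $L$ subsets are disjoint from $S$; call these $B_1,\dots,B_{2k-1}$. Suppose that $H(u)=G_i(v_S+u)$ is a nonzero polynomial on $U$, of degree $d$. Then $d\le2k-1$, and $d\ge1$ because $H(0)=0$. Let $\widetilde H$ be the symmetric $d$-linear form on $U$ associated with the top-degree part of $H$. For $j_1\in B_1,\dots,j_d\in B_d$, taking $d$ finite differences gives
\[
d!\,\widetilde H(v_{j_1},\dots,v_{j_d})=\sum_{T\subseteq\{j_1,\dots,j_d\}}(-1)^{d-|T|}\,G_i(v_{S\cup T}).
\]
The right side is zero by Claim~\ref{clm:all}. Each $B_r$ spans $U$, so $\widetilde H=0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}

Consider the finitely many linear forms $\Lambda_{i,s,t}(u)=u_s\theta^t_i-u_t\theta^s_i$ on $U$. The vectors with positive entries form a nonempty open subset of $U$. Choose such a vector $u$ at which none of these forms vanishes, except for those that vanish on all of $U$. Replace each $\theta^s$ by $\theta^s/u_s$.

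Apply Claim~\ref{clm:cont} to the vectors $\tau u$ with $\tau>0$. In the new scaling it says that
\[
\sum_{s=1}^N\frac{c_s\theta_i^s}{\theta^s(S)+\tau}=0\qquad\text{for all }\tau>0 .
\]
This rational function of $\tau$ is therefore zero. Its residue at $\tau=-\sigma$ is the first sum in (a). Summing over $i\in S$ and dividing by $\sigma$ gives the second.

For (b), suppose that $\theta^s_i=\theta_i^t$ in the new scaling. Then $\Lambda_{i,s,t}(u)=0$, so $\Lambda_{i,s,t}$ vanishes on $U$. Evaluating it at $v_j$ for $j\in E$ gives $\theta^s_j/\theta^s_i=\theta^t_j/\theta^t_i$. This equation does not depend on the scaling, and so $\theta_j^s=\theta_j^t$ in the new one. \qed

\section{Sparse functions with vanishing projections}

In this section we bound the number of atoms of a marginal that satisfies condition (a), first in dimension two and then in dimension three.

\begin{lemma}\label{lem:plane}
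Let $h:\R^2\to\R$ be nonzero and finitely supported. Suppose that $h$ sums to zero on every horizontal and every vertical line, and that both $h(x,y)$ and $x\,h(x,y)$ sum to zero on every line $x+y=\sigma$. Then $h$ has at least six positive atoms or at least six negative atoms.
\end{lemma}

\begin{proof}
Suppose that $h$ has at most five atoms of each sign. Call $\sigma$ a \emph{level} if the line $x+y=\sigma$ meets the support. For each level, define the nonzero entire function
\[
F_\sigma(\xi)=\sum_x h(x,\sigma-x)\,e^{\ii\xi x}.
\]
The hypotheses give $F_\sigma(0)=F'_\sigma(0)=0$, and
\begin{equation}\label{eq:lines}
\sum_\sigma F_\sigma(\xi)=0,\qquad \sum_\sigma e^{-\ii\xi\sigma}F_\sigma(\xi)=0 .
\end{equation}
Because of its double zero, each $F_\sigma$ has at least three terms, so there are at most three levels. If there were only one or two, \eqref{eq:lines} would force $F_\sigma=0$. Hence there are exactly three levels $a,b,c$. As there are at most ten atoms, we may assume that $F_a$ and $F_b$ have exactly three terms each, and that $a<b$. Eliminating $F_c$ from \eqref{eq:lines} gives
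\begin{equation}\label{eq:elim}
\bigl(e^{\ii\xi(c-a)}-1\bigr)F_a(\xi)=-\bigl(e^{\ii\xi(c-b)}-1\bigr)F_b(\xi).
\end{equation}

A three-term sum $F$ with $F(0)=F'(0)=0$ has the form
\begin{equation}\label{eq:tri}
F(\xi)=\pm\bigl(\alpha e^{\ii\xi x_1}-(\alpha+\gamma)e^{\ii\xi x_2}+\gamma e^{\ii\xi x_3}\bigr),
\end{equation}
where $x_1<x_2<x_3$, $\alpha,\gamma>0$ and $\alpha x_1+\gamma x_3=(\alpha+\gamma)x_2$. Strict convexity of $x^2$ gives $F''(0)\neq0$. If $F(\xi_0)=0$ for a real $\xi_0$, equality holds in the triangle inequality, so the three numbers $e^{\ii\xi_0x_j}$ are equal. Then $F(\xi_0+\xi)$ is a nonzero constant multiple of $F(\xi)$. Thus \emph{every real zero of $F$ has order exactly two}.

Consequently, the real zeros of odd order form the set $\frac{2\pi}{|c-a|}\mathbb Z$ on the left side of \eqref{eq:elim}, and the set $\frac{2\pi}{|c-b|}\mathbb Z$ on the right. These sets are equal, so $a=c-p$ and $b=c+p$ for some $p>0$. Equations \eqref{eq:elim} and \eqref{eq:lines} now give
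\[
F_b=e^{\ii\xi p}F_a,\qquad F_c=-(1+e^{\ii\xi p})F_a .
\]

Replacing $h$ by $-h$ if necessary, write $F_a$ as in \eqref{eq:tri} with the plus sign. Levels $a$ and $b$ then contain two positive atoms each. The coefficient of $e^{\ii\xi x_2}$ in $F_c$ is $\alpha+\gamma$ or $\gamma$, and the coefficient of $e^{\ii\xi(x_2+p)}$ is $\alpha+\gamma$ or $\alpha$. So level $c$ also contains two positive atoms. This makes six, a contradiction.
\end{proof}

\begin{lemma}\label{lem:space}
Let $h:\R^3\to\R$ be nonzero and finitely supported. Suppose that $h$ sums to zero on every axis-parallel line and on every plane $x+y+z=\sigma$. Then $h$ has more than ten atoms.
\end{lemma}

\begin{proof}
Suppose that $h$ has at most ten atoms. Fix one coordinate to a value that occurs in the support. The resulting nonzero function of two variables has vanishing marginals on all sets of size at most one, so by Claim~\ref{clm:halve} it has at least four atoms. Hence each coordinate takes at most two values on the support. Every axis-parallel line through an atom contains another atom, so the support is a full $2\times2\times2$ grid. The corner with the smallest coordinate sum is then the only atom in its plane $x+y+z=\sigma$, a contradiction.
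\end{proof}

\section{Putting the pieces together}

\subsection{Identifiability from choices}

Let $n\ge5k^2$, and suppose that two different $k$-mixtures $f,f'$ have the same choice probabilities on slates of size at most $2k$. Apply Lemma~\ref{lem:proj} to $g=f-f'$, and use the scaling that it provides.

\begin{proof}[Proof of Theorem~\ref{thm:choice}, part 1]
Let $S$ be a smallest set with $g_S\neq0$. By Claim~\ref{clm:halve}, $|S|\le\log 2k<4$. The marginal $g_S$ has at most five atoms of each sign, and by minimality of $S$ it sums to zero on every axis-parallel line.

We have $|S|\neq0$ because $g$ has total mass zero, and $|S|\ne1$ by condition (a). If $|S|=2$, then (a) contradicts Lemma~\ref{lem:plane}. If $|S|=3$, it contradicts Lemma~\ref{lem:space}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Fix a negative atom $\theta^t$. For each item $i$, condition (a) with $S=\{i\}$ gives a positive atom $\theta^{s(i)}$ with $\theta_i^{s(i)}=\theta^t_i$. By (b), this atom agrees with $\theta^t$ on $E$. Positive atoms are components of $f$, and by hypothesis no two of them agree on $E$. So $s(i)$ is the same index $s$ for every $i$. This gives $\theta^s=\theta^t$, a contradiction.
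\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

We first estimate marginals of constant size. We then round the scores and recover the support one coordinate at a time, as in \cite{DOS18}. We use the {\L}ojasiewicz inequality.

\begin{fact}[{\cite[Corollary 2.6.7]{BCR98}}]\label{fact:loj}
Let $\varphi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $\psi$ vanishes wherever $\varphi$ does. Then $|\psi|^a\le C|\varphi|$ for some positive constants $a$ and $C$.
\end{fact}

\noindent{\bf Estimating marginals.} Let $m=2k$ for rankings, and $m=5k^2$ for choices. The parameters of a pair of $B$-bounded $k$-mixtures on $m$ items range over a compact semialgebraic set. Let $D$ be the largest difference between corresponding ranking probabilities of the pair (respectively, choice probabilities on slates of size at most $2k$). Both $D$ and $W$ are continuous and semialgebraic; note that $W$ is the value of a finite transportation problem. By Theorem~\ref{thm:rank} or Theorem~\ref{thm:choice}, $D=0$ implies $W=0$. Hence $W^a\le CD$, where $a$ and $C$ depend only on $k$ and $B$.

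Let $S$ be a set of $m$ items containing item $1$, and let $\eta>0$. Estimate the constantly many probabilities on $S$ to within $\eta^a/(4C)$ by sampling. They are Lipschitz functions of the parameters, so a search over a grid of size $\mathrm{poly}(1/\eta)$ finds a $B$-bounded $k$-mixture $\hat f_S$ that matches the estimates to within $\eta^a/(2C)$. Then $W(f_S,\hat f_S)\le\eta$. We will do this for at most $nk$ sets, using fresh samples each time. All these calls succeed with probability at least $9/10$, in total time $\mathrm{poly}(n/\eta)$.

\medskip
\noindent{\bf Rounding.} Cut the real line into intervals of length $\eps/2$, with a uniformly random offset. Let $Q$ replace each coordinate of a vector by the interval that contains it. Put $\gamma=\eps/(40nk)$. With probability at least $9/10$, none of the at most $nk$ scores occurring in $f$ is within $\gamma$ of a cut. In that case, Markov's inequality applied to an optimal coupling shows that $Qf_S$ and $Q\hat f_S$ are within $\eta/\gamma$ in total variation distance.

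Take $\eta=\gamma\zeta$ with $\zeta=\eps/(8kB)$. Since $k+1\le m$, we can now estimate any marginal of $Qf$ on at most $k$ coordinates to within $\zeta$.

\medskip
\noindent{\bf Growing the support.} The distribution $Qf$ has at most $k$ atoms, each of mass at least $\eps$. Suppose that we know the prefixes of length $j$ of these atoms. Each prefix $p$ is distinguished from all the others by some $k-1$ or fewer coordinates. So the masses of all extensions of $p$ are values of one marginal, on these coordinates and coordinate $j+1$. We keep the extensions whose estimated mass exceeds $\eps/2$. These are exactly the extensions that occur.

After $n$ stages we know the support of $Qf$, and each mass to within $\zeta$. Normalizing the masses gives a distribution within $k\zeta$ of $Qf$ in total variation distance. Replace each interval by one of its points in $[1/B,B]$, using the point $1$ in the first coordinate. The resulting $k$-mixture $f'$ satisfies $W(f,f')\le\eps/2+Bk\zeta\le\eps$. \qed

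\section{Lower bounds}\label{sec:lb}

\subsection{Proof of Theorem~\ref{thm:choice}, part 2}

Fix arbitrary positive scores $a_3,\dots,a_n$, and write $[x,y]$ for the point mass at the component $(x,y,a_3,\dots,a_n)$. Since $n\ge3$, different pairs $(x,y)$ give non-proportional vectors. Split the coefficients of $XY(1-X)(1-Y)(X-Y)^2$ by sign, reading $X^xY^y$ as $[x,y]$. After normalization we get
\begin{align*}
f&=\tfrac16\bigl([1,3]+[3,1]+[2,3]+[3,2]+[2,4]+[4,2]\bigr),\\
f'&=\tfrac13[2,2]+\tfrac16[1,4]+\tfrac16[4,1]+\tfrac13[3,3].
\end{align*}
Both mixtures have the following two properties.
\begin{enumerate}
\item Each of $x$ and $y$ takes the values $1,2,3,4$ with probabilities $\frac16,\frac13,\frac13,\frac16$.
\item The sum $x+y$ is uniform on $\{4,5,6\}$. Given $x+y=\sigma$, both $x$ and $y$ have mean $\sigma/2$.
\end{enumerate}
If a slate contains at most one of the items $1$ and $2$, a component's choice probabilities depend on $x$ alone or on $y$ alone. Their averages under $f$ and $f'$ agree by the first property. If the slate contains both items, let $A$ be the total score of its other items. Each choice probability is then one of
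\[
\frac{x}{x+y+A},\qquad\frac{y}{x+y+A},\qquad\frac{a_j}{x+y+A},
\]
and the averages agree by the second property. \qed

\subsection{Optimality of Theorem~\ref{thm:rank}}

The matching lower bounds are due to \cite{ZPX16,ZX19}, and we include a short proof for completeness. Consider the components $(t,1,\dots,1)$. On a set of $m$ items that includes item $1$, and for $\ell\le m-1$, the probability of a top-$\ell$ list is a polynomial in $t$ of degree at most $\ell$ divided by $(t+m-1)\cdots(t+m-\ell)$. On sets without item $1$, nothing depends on $t$.

Given $0<t_1<\dots<t_{2k}$ and positive numbers $b_1,\dots,b_{2k-2}$, put
\[
R(t)=\prod_{j}(t+b_j),\qquad c_s=\frac{R(t_s)}{\prod_{r\ne s}(t_s-t_r)} .
\]
By Lagrange interpolation, $\sum_sc_s\,q(t_s)/R(t_s)=0$ for every polynomial $q$ of degree at most $2k-2$. In particular $\sum_s c_s=0$. The $c_s$ alternate in sign, so their positive and negative parts normalize to two $k$-mixtures with disjoint supports.

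With $b_j=j$, these mixtures induce the same distribution on rankings of any set of at most $2k-1$ items. In particular, they cannot be distinguished at all if $2\le n\le2k-1$. With $n\ge2k$ and $b_j=n-j$, they have the same distribution on top-$(2k-2)$ lists.

\end{document}
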